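\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}
\newcommand{\wt}{\widetilde}

\title{Reversible and Irreversible Decisions under Costly Information:\\ a Short Proof of the Two-Threshold Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Xu, Zariphopoulou and Zhang, a decision maker pays for a Gaussian signal before choosing between a known product and a product of unknown, binary value. Their main theorems state that she explores exactly when her belief lies between two interior thresholds. This holds when the choice is final. It also holds when the unknown product can be exchanged for a fixed, non-prohibitive fee, on the evidence of a free second signal that is either Poisson and fully revealing, or Gaussian and at least as accurate as the first.

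We give one short proof for all three cases. Among the solutions of a linear differential equation that lie above the payoff, we take one that is lowest at the current belief. It must touch the payoff on both sides, and the thresholds, smooth fit and convexity follow. The proof uses calculus, It\^o's formula for smooth functions and optional stopping. It covers every positive discount rate and every continuous non-negative information cost, and it yields the explicit formulas when the cost is constant.
\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the main structural results of Xu, Zariphopoulou and Zhang \cite{XZZ} on decisions made under costly sequential information.

\paragraph{Motivation.} A buyer who may return a product learns about it twice, first from reviews and then from use. The analysis in \cite{XZZ} of how the return option affects her first choice rests on one fact: her policy is described by two belief thresholds. Since the belief is one-dimensional, it is natural to look for a proof of this fact by one-dimensional tools.

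\paragraph{Modeling framework.} A decision maker (DM) chooses between product $A$, of known value $\mu$, and product $B$, of unknown value $\Theta\in\{l,h\}$. She pays for information until she chooses. If the choice is irreversible, $B$ is worth its expected value. If it is reversible, $B$ is worth the value of a second, nested stopping problem. The two-threshold result appears in \cite{XZZ} in three forms: Theorem~8 with Corollary~8.1 (irreversible choice), Theorem~16 (Poisson second signal) and Theorem~20 (Gaussian second signal).

\paragraph{Technical contribution.} The proof in \cite{XZZ} derives a viscosity characterization from a stability estimate for the belief process, the dynamic programming principle and a general comparison theorem. It then uses elliptic regularity, two piecewise-defined barriers and a further dynamic programming argument. The proof for the Gaussian case is omitted there.

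We replace this chain by one observation, Proposition~\ref{prop:touch}. If a solution of the linear equation lies above the payoff and does not touch it on one side of a point $x$, then it can be tilted so as to become lower at $x$. A solution that is lowest at $x$ therefore touches the payoff on both sides, and It\^o's formula identifies it with the value function between the contact points. These points are automatically interior, and the contact is automatically tangential.

\paragraph{Related Literature.} Two lines of work are relevant. The first solves a free boundary problem and then verifies the pasted candidate, as in the classical sequential test \cite[Section~21]{PS}. Closest to the present model, Araman and Caldentey \cite{AC} treat discounted piecewise affine payoffs without running cost, moving the lower threshold until smooth pasting holds at the upper one. Campbell and Zhang \cite{CZ} use a common tangent for smooth payoffs with constant cost and no discounting. Our argument does not need to track a solution as a trial threshold varies, nor to apply It\^o's formula to a pasted function.

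The second line describes the value of a one-dimensional stopping problem through harmonic functions; see Beibel and Lerche \cite{BL}, Dayanik and Karatzas \cite{DK}, and Christensen and Irle \cite{CI}. Our method belongs to this line, and the representation of the value as a lower envelope is not new. In particular, our minimization is essentially the restricted dual program of Helmes and Stockbridge \cite{HS}, who prove strong duality from the explicit reward of two-point stopping rules. In the language of \cite{DK}, it selects a supporting line of a concave majorant. We invoke none of these theorems. What we need follows from a single perturbation, of a kind familiar from Chebyshev approximation. It is also well known that one does not stop at a convex kink of the payoff \cite{DMV}, and that continuation intervals form around the places where the payoff fails to be superharmonic \cite{CM}.

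\paragraph{Our Contributions.} The contribution is a short, self-contained proof. Theorem~\ref{thm:main} treats the three models at once and includes the uniqueness of the smooth-fit solution. The cost need not be Lipschitz or bounded away from zero, so the variance costs given as examples in \cite{XZZ} are covered. The same observation also gives the viscosity characterization \cite[Theorem~3]{XZZ}, without the large discount rate used there for Lipschitz continuity. We do not revisit the sensitivity analysis of \cite{XZZ}.

\medskip
Section~\ref{sec:general} contains the general argument. Section~\ref{sec:irr} applies it to irreversible decisions and Section~\ref{sec:rev} to reversible ones. Section~\ref{sec:concl} concludes.

\section{The general decision making model}\label{sec:general}

Fix $0<l<\mu<h$ and $\sigma,\rho>0$. The DM observes $dY_t=\Theta\,dt+\sigma\,dW_t$, where $W$ is a Brownian motion independent of $\Theta$. Her belief $q_t=\mathbb P[\Theta=h\mid\mathcal F^Y_t]$ satisfies the standard filtering equation \cite[Section~21]{PS}
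\[
dq_t=\frac{h-l}{\sigma}\,q_t(1-q_t)\,dZ_t,\qquad q_0=q\in[0,1],
\]
where $Z$ is a Brownian motion in the filtration of $Y$. The belief is a bounded martingale. If $q\in(0,1)$, it stays in $(0,1)$ at all finite times, because Bayes' formula makes its log-odds affine in $(t,Y_t)$.

For an information cost $C$ and a payoff $G$, both continuous on $[0,1]$, the value function is
\begin{equation}\label{eq:V}
V(q)=\sup_\tau\,\E\left[\left.-\int_0^\tau e^{-\rho t}C(q_t)\,dt+e^{-\rho\tau}G(q_\tau)\,\right|\,q_0=q\right].
\end{equation}
Here $\tau$ ranges over the stopping times of the observation filtration, and the terminal term is zero on $\{\tau=\infty\}$. By bounded convergence, bounded stopping times give the same supremum. Clearly $V\ge G$. The \emph{stopping region} is $\cS=\{V=G\}$ and the \emph{exploration region} is $\cE=\{V>G\}$.

The following conditions are implied by \cite[Assumption~1]{XZZ}.

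\begin{assumption}\label{ass}
The cost $C$ is continuous and non-negative. The payoff $G$ is non-negative, Lipschitz, convex and non-decreasing. Moreover, $\rho\min G+\min C>0$.
\end{assumption}

\subsection{The linear equation}

Let
\[
a(q)=\frac12\Big(\frac{h-l}{\sigma}\Big)^2q^2(1-q)^2,\qquad \cL u=\rho u-au''+C,
\]
and consider the solutions that lie above the payoff,
\[
\cU=\big\{u\in\cC^2((0,1)):\ \cL u=0\ \text{ and }\ u\ge G\ \text{ on }(0,1)\big\}.
\]
The first lemma requires only the continuity of $C$ and $G$, with no condition on their signs.

\begin{lemma}\label{lem:ito}
Let $u\in\cU$. Then $V\le u$ on $(0,1)$. Suppose, in addition, that $u$ is bounded on an interval $(y,z)\subseteq(0,1)$, and that $u=G$ at those of its endpoints that lie in $(0,1)$. Then $V=u$ on $(y,z)$, and the exit time from $(y,z)$ is optimal there.
\end{lemma}

\begin{proof}
By It\^o's formula, $M_t=e^{-\rho t}u(q_t)-\int_0^te^{-\rho s}C(q_s)\,ds$ is a local martingale. It is bounded below, hence a supermartingale. Since $G\le u$, a bounded stopping time $\tau$ earns at most $\E M_\tau\le u(q)$.

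If $\tau$ is the exit time from $(y,z)$, then $M_{t\wedge\tau}$ is a bounded martingale. Its limit is the reward realized by $\tau$, also on $\{\tau=\infty\}$. Hence $\tau$ earns exactly $u(q)$.
\end{proof}

The homogeneous equation has the familiar solutions
\[
v_1(q)=q^{\frac{1-k}2}(1-q)^{\frac{1+k}2},\qquad v_2(q)=v_1(1-q),\qquad k=\sqrt{1+8\rho\Big(\frac{\sigma}{h-l}\Big)^2}>1.
\]
Differentiation gives
\begin{equation}\label{eq:v}
v_1'=\frac{\frac{1-k}2-q}{v_2},\qquad v_2'=\frac{\frac{1+k}2-q}{v_1},\qquad v_1v_2'-v_1'v_2=k,\qquad av_i''=\rho v_i .
\end{equation}
Thus $v_1$ decreases from $\infty$ to $0$, $v_2$ increases from $0$ to $\infty$, both are strictly convex, and $v_2'(0+)=v_1'(1-)=0$. By variation of constants, the solutions of $\cL u=0$ on any subinterval of $(0,1)$ are the functions
\begin{equation}\label{eq:sol}
u=u_0+d_1v_1+d_2v_2,\qquad
u_0(q)=-\frac1{k\rho}\left(v_1(q)\int_0^qCv_2''+v_2(q)\int_q^1Cv_1''\right),
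\end{equation}
with $d_1,d_2\in\mathbb R$. The third identity in \eqref{eq:v} shows that $-\rho u_0(q)$ is a weighted average of $C$. Hence
\begin{equation}\label{eq:u0}
\min C\le-\rho u_0\le\max C .
\end{equation}

\subsection{General regularity results}

The next proposition is the main step.

\begin{proposition}\label{prop:touch}
Let Assumption~\ref{ass} hold and let $x\in(0,1)$. There exist $u\in\cU$ and $0<y\le x\le z<1$ such that $u=G$ at $y$ and $z$, and $u>G$ on $(y,z)$. Moreover, $V=u$ on $[y,z]$, and $u$ tends to $+\infty$ at $0$ and at $1$.
\end{proposition}

\begin{proof}
The function \eqref{eq:sol} belongs to $\cU$ exactly when
\[
d_1v_1+d_2v_2\ge G-u_0\quad\text{on }(0,1).
\]
By \eqref{eq:u0} and Assumption~\ref{ass}, the right-hand side lies between two positive constants. The pairs $(d_1,d_2)$ satisfying this inequality form a closed set, which is non-empty because $\inf(v_1+v_2)>0$. Letting $q\to0$ and $q\to1$ shows that each such pair has $d_1,d_2>0$. Consequently, every member of $\cU$ tends to $+\infty$ at both ends and, by compactness, some $u\in\cU$ minimizes $u(x)$.

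Suppose that $u>G$ on $[x,1)$. By continuity, $u>G$ on $[r,1)$ for some $r\in(0,x)$. The homogeneous solution
\[
\psi=v_1(r)v_2-v_2(r)v_1
\]
is negative on $(0,r)$ and positive on $(r,1)$. The ratio $\psi/(u-G)$ is bounded on $[r,1)$, since it is continuous and tends to $v_1(r)/d_2$ at $1$. For small $\varepsilon>0$ we therefore have $u-\varepsilon\psi\ge G$ on $[r,1)$. The same inequality holds on $(0,r)$, where $\psi<0$. Thus $u-\varepsilon\psi$ belongs to $\cU$ and is smaller than $u$ at $x$, a contradiction.

Hence $u$ touches $G$ in $[x,1)$ and, symmetrically, in $(0,x]$. Let $y\le x\le z$ be the contact points nearest to $x$. Lemma~\ref{lem:ito} gives $V=u$ on $[y,z]$.
\end{proof}

Note that $y=x=z$ if $x\in\cS$. If $x\in\cE$, then $y<x<z$, and $(y,z)$ is the connected component of $\cE$ containing $x$.

\begin{proposition}\label{prop:reg}
Under Assumption~\ref{ass}, the function $V$ is convex, non-decreasing and in $\cC^1([0,1])$, and $0,1\in\cS$. At every $x\in\cS\cap(0,1)$, the payoff $G$ is differentiable and $V'(x)=G'(x)$.
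\end{proposition}

\begin{proof}
Since $C\ge0$, $G$ is non-negative and convex, and the belief is a martingale,
\[
G(q)\le V(q)\le(1-q)G(0)+qG(1).
\]
So $V$ is continuous and equal to $G$ at $0$ and $1$.

Let $x\in(0,1)$ and take $u$ from Proposition~\ref{prop:touch}. If $x\in\cE$, then $V=u$ near $x$, and $u''=(\rho u+C)/a>0$. If $x\in\cS$, let $\ell$ be a supporting line of $G$ at $x$. Then
\[
\ell\le G\le V\le u,\qquad\text{with equality throughout at }x,
\]
so $G$ and $V$ are differentiable at $x$, with derivative $u'(x)=\ell'$. In both cases, $V$ is differentiable at $x$ and lies above its tangent near $x$.

This local property implies convexity. Indeed, if $V$ rose above one of its chords, the leftmost maximum point of their difference would be an interior critical point, hence also a local minimum. The difference would be constant near that point, which is impossible for the leftmost maximum point.

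A differentiable convex function has a continuous, monotone derivative. Since $V\ge G$ with equality at both ends, $0\le G'(0+)\le V'\le G'(1-)<\infty$. Thus $V$ is non-decreasing and in $\cC^1([0,1])$.
\end{proof}

\subsection{The exploration and stopping regions}

In each of the three models, the payoff is constant up to an indifference point $p$ and smooth beyond it.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Suppose that, for some $p\in(0,1)$, we have $G=\mu$ on $[0,p]$ and $G=H$ on $[p,1)$, where $H\in\cC^2((0,1))$ is convex, $H'(p)>0$, and $\cL H>0$ on $(0,1)$. Then $V$ is convex, non-decreasing and in $\cC^1([0,1])$, and:
\begin{enumerate}
\item There are points $0<\ql<p<\qu<1$ such that $\cE=(\ql,\qu)$. The exit time from this interval is optimal.
\item The triple $(\ql,\qu,V|_{[\ql,\qu]})$ is the only triple $(y,z,u)$, with $0<y<z<1$ and $u\in\cC^2((y,z))\cap\cC^1([y,z])$, such that
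\begin{equation}\label{eq:fbp}
\cL u=0\ \text{ on }(y,z),\qquad u(y)=\mu,\quad u'(y)=0,\qquad u(z)=H(z),\quad u'(z)=H'(z).
\end{equation}
\item If $C\equiv C_I$ is constant, then
\begin{equation}\label{eq:explicit}
V(q)=\begin{cases}
\mu,& q\le\ql,\\
d_1v_1(q)+d_2v_2(q)-C_I/\rho,&\ql\le q\le\qu,\\
H(q),& q\ge\qu,
\end{cases}
\end{equation}
where $H(1):=G(1)$ and
\begin{equation}\label{eq:d}
d_1=\frac{\frac{1+k}2-\ql}{k\,v_1(\ql)}\Big(\mu+\frac{C_I}\rho\Big),\qquad
d_2=-\frac{\frac{1-k}2-\ql}{k\,v_2(\ql)}\Big(\mu+\frac{C_I}\rho\Big).
\end{equation}
No other pair $0<\ql<\qu<1$ makes \eqref{eq:explicit}--\eqref{eq:d} a $\cC^1$ function.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Proposition~\ref{prop:reg}. Both $f=\mu$ and $f=H$ satisfy $\cL f>0$. Hence, for any solution $u$ of $\cL u=0$, we have $a(u-f)''>\rho(u-f)$, and so
\begin{equation}\label{eq:mp}
(u-f)''>0\quad\text{wherever }u\ge f.
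\end{equation}

i) The payoff has a kink at $p$, so $p\in\cE$ by Proposition~\ref{prop:reg}. By Proposition~\ref{prop:touch}, each component of $\cE$ is an interval $(y,z)$, with $0<y<z<1$, on which $V$ equals some $u\in\cU$. The function $u-G$ vanishes at $y$ and $z$ and has a positive maximum between them. By \eqref{eq:mp}, this maximum can be attained only at $p$. Thus every component contains $p$, and there is exactly one. Optimality follows from Lemma~\ref{lem:ito}.

ii) By i) and Proposition~\ref{prop:reg}, the stated triple solves \eqref{eq:fbp}. Let $(y,z,u)$ be any solution, and extend $u$ to $(0,1)$ by \eqref{eq:sol}. By \eqref{eq:mp}, $u-\mu$ has a strict local minimum, equal to zero, at $y$. It cannot vanish again, since it has no positive local maximum. So $u>\mu$ except at $y$ and, likewise, $u>H$ except at $z$.

In particular, $u\in\cU$ and $H(y)<\mu<H(z)$. Since $H$ is convex, with $H(p)=\mu$ and $H'(p)>0$, this forces $y<p<z$. Hence $u$ touches $G$ exactly at $y$ and $z$. By Lemma~\ref{lem:ito}, $V=u$ on $[y,z]$. So $(y,z)$ is a component of $\cE$, and it equals $(\ql,\qu)$.

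iii) Here $u_0=-C_I/\rho$ by \eqref{eq:u0}. The conditions $V(\ql)=\mu$ and $V'(\ql)=0$ give
\[
kd_1=(\mu+C_I/\rho)\,v_2'(\ql),\qquad kd_2=-(\mu+C_I/\rho)\,v_1'(\ql),
\]
which is \eqref{eq:d} by \eqref{eq:v}. Any pair that makes \eqref{eq:explicit} a $\cC^1$ function yields a solution of \eqref{eq:fbp}, so uniqueness follows from ii).
\end{proof}

\subsection{The viscosity characterization}

This subsection is not needed for the threshold results. It shows that Proposition~\ref{prop:touch} also gives \cite[Theorem~3]{XZZ}. A function $w\in\cC([0,1])$ is a \emph{viscosity solution} of
\begin{equation}\label{eq:op}
\min(\cL w,\,w-G)=0,\qquad w(0)=G(0),\quad w(1)=G(1),
\end{equation}
if it has these boundary values and, for every $\varphi\in\cC^2((0,1))$, the quantity $\min(\rho w-a\varphi''+C,\,w-G)$ is non-positive at interior local maxima of $w-\varphi$ and non-negative at interior local minima.

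\begin{theorem}
Under Assumption~\ref{ass}, $V$ is Lipschitz and is the only viscosity solution of \eqref{eq:op} in $\cC([0,1])$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:reg} gives the Lipschitz property and the boundary values. Fix $x\in(0,1)$ and take $u,y,z$ from Proposition~\ref{prop:touch}. If $x\in\cE$, then $V=u$ is a classical solution near $x$. If $x\in\cS$, the condition at maxima holds because $V(x)=G(x)$. Moreover, if $V-\varphi$ has a local minimum at $x$, then so does $u-\varphi$, and hence $\rho V-a\varphi''+C\ge\cL u=0$ at $x$. Thus $V$ is a viscosity solution.

Let $w$ be any viscosity solution. It satisfies $w\ge G$ at interior minimizers of $w(q)+N(q-x)^2$. The minimizers tend to $x$ as $N\to\infty$, and $x$ is arbitrary, so $w\ge G$ everywhere.

Now test with $\varphi=u$, for which $\rho w-a\varphi''+C=\rho(w-u)$. Since $u\to\infty$ at both ends, $w-u$ attains its maximum in $(0,1)$. If this maximum were positive, both $\rho(w-u)$ and $w-G$ would be positive there, which is excluded. So $w\le u$. On the other hand, $w-u$ is non-negative at $y$ and $z$ and cannot have a negative minimum between them. Hence $w(x)=u(x)=V(x)$.
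\end{proof}

\section{The single (irreversible) decision problem}\label{sec:irr}

From now on, $m(q)=qh+(1-q)l$ denotes the expected value of product $B$.

\begin{theorem}\label{thm:irr}
Let $C\ge0$ be continuous and let $G=\max(\mu,m)$. Then all conclusions of Theorem~\ref{thm:main} hold, with $H=m$ and $p=\frac{\mu-l}{h-l}$.
\end{theorem}

\begin{proof}
Assumption~\ref{ass} holds since $G\ge\mu>0$. Also, $m$ is affine, $m'=h-l>0$ and $\cL m=\rho m+C>0$.
\end{proof}

\textit{Discussion:} The DM chooses $A$ on $[0,\ql]$, chooses $B$ on $[\qu,1]$, and learns in between. This is Theorem~8 and Corollary~8.1 of \cite{XZZ}. The strict inequality $V>G$ is printed there on $[\ql,\qu]$, where the open interval is meant.

\section{The model with reversible decisions}\label{sec:rev}

As in \cite[Section~4]{XZZ}, a DM who has chosen $B$ observes a second signal at no cost and may exchange $B$ for $A$ at a fee $R$, where $0<R<\mu-l$. Write $b=\mu-R\in(l,\mu)$, and let $\wt q$ be her belief under the second signal. The payoff in \eqref{eq:V} is now $G=\max(\mu,U^B)$, where
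\begin{equation}\label{eq:UB}
U^B(q)=\sup_\tau\,\E\left[\left.\int_0^\tau\rho e^{-\rho t}m(\wt q_t)\,dt+e^{-\rho\tau}b\,\right|\,\wt q_0=q\right]
\end{equation}
and $\tau$ ranges over the stopping times of the second signal. It remains to compute $U^B$ and to check the hypotheses of Theorem~\ref{thm:main}.

\subsection{Case 1: A second signal of Poisson type}

The signal reveals $\Theta$ at an independent exponential time $T$ of rate $\lambda>0$. The belief equals $q$ until $T$. It then jumps to $1$ with probability $q$, and to $0$ otherwise.

\begin{theorem}\label{thm:poisson}
Let $C\ge0$ be continuous, let $0<R<\mu-l$, and set
\[
H(q)=qh+(1-q)\wt l,\qquad \wt l=\frac{\rho l+\lambda b}{\rho+\lambda}.
\]
Then $U^B=\max(b,H)$, and all conclusions of Theorem~\ref{thm:main} hold with this $H$.
\end{theorem}

\begin{proof}
At time $T$, the best continuation is worth $\max(\Theta,b)$, which has mean $qh+(1-q)b$. Nothing is observed before $T$, so every stopping time satisfies $\tau\wedge T=t\wedge T$ for a deterministic $t\in[0,\infty]$. The best reward for a given $t$ is
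\[
\int_0^te^{-(\rho+\lambda)s}\Big(\rho m(q)+\lambda\big(qh+(1-q)b\big)\Big)ds+e^{-(\rho+\lambda)t}b
=\big(1-e^{-(\rho+\lambda)t}\big)H(q)+e^{-(\rho+\lambda)t}b.
\]
Maximizing over $t$ gives $U^B=\max(b,H)$, and so $G=\max(\mu,H)$. Since $0<\wt l<\mu<h$, the affine function $H$ is increasing, crosses $\mu$ in $(0,1)$, and satisfies $\cL H=\rho H+C>0$.
\end{proof}

\subsection{Case 2: A second signal of Gaussian type}

The signal is $d\wt Y_t=\Theta\,dt+\wt\sigma\,d\wt W_t$, with $0<\wt\sigma\le\sigma$. Define $\wt a,\wt k,\wt v_1,\wt v_2$ as before, with $\wt\sigma$ in place of $\sigma$. Put
\[
n=\frac{\wt k-1}2,\qquad \alpha=\mu-R-l,\qquad \beta=h-\mu+R,
\]
all of which are positive, and let
\begin{equation}\label{eq:H}
q_B=\frac{n\alpha}{n\alpha+(n+1)\beta},\qquad
d_B=\frac{\alpha}{n+1}\left(\frac{n\alpha}{(n+1)\beta}\right)^n,\qquad
H=m+d_B\wt v_1 .
\end{equation}

\begin{proposition}\label{prop:gauss}
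We have $U^B=b$ on $[0,q_B]$ and $U^B=H$ on $[q_B,1]$, with $H'(q_B)=0$.
\end{proposition}

\begin{proof}
The values $U^B(0)=b$ and $U^B(1)=h$ are immediate. Problem \eqref{eq:UB} is \eqref{eq:V} with volatility $\wt\sigma$, cost $-\rho m$ and payoff $b$, so Lemma~\ref{lem:ito} applies to it.

Let $g=b-m$. In terms of the odds $s=q/(1-q)$,
\[
g/\wt v_1=\alpha s^n-\beta s^{n+1}.
\]
This ratio is positive and increasing on $(0,q_B]$, and it attains its maximum $d_B$ at $q_B$. Fix $y\in(0,q_B]$, and choose $u=m+c_1\wt v_1+c_2\wt v_2$ with $u(y)=b$ and $u'(y)=0$. By \eqref{eq:v},
\[
\wt k\,c_1=(g\wt v_2'-g'\wt v_2)(y)>0,\qquad \wt k\,c_2=\wt v_1(y)^2\,(g/\wt v_1)'(y)\ge0 .
\]
Thus $u$ is convex, and so $u\ge b$. It also solves $\rho u-\wt au''-\rho m=0$. Lemma~\ref{lem:ito} gives $b\le U^B(y)\le u(y)=b$.

For $y=q_B$ we have $c_2=0$ and $c_1=d_B$, that is, $u=H$. Since $H$ is bounded on $(q_B,1)$, Lemma~\ref{lem:ito} gives $U^B=H$ there.
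\end{proof}

\begin{theorem}\label{thm:gauss}
Let $C\ge0$ be continuous, let $0<R<\mu-l$ and let $0<\wt\sigma\le\sigma$. Then all conclusions of Theorem~\ref{thm:main} hold with $H$ as in \eqref{eq:H}.
\end{theorem}

\begin{proof}
The function $H$ is strictly convex. On $[q_B,1]$ it increases from $b<\mu$ to $h>\mu$, with slope at most $h-l$. So it equals $\mu$ at exactly one $p\in(q_B,1)$, and $H'(p)>0$. By Proposition~\ref{prop:gauss}, $G=\mu$ on $[0,p]$ and $G=H$ on $[p,1]$, and Assumption~\ref{ass} holds. Finally, $\wt\sigma\le\sigma$ gives $a\le\wt a$, and therefore
\[
\cL H\ \ge\ \rho H-\wt aH''+C\ =\ \rho m+C\ >\ 0. \qedhere
\]
\end{proof}

\textit{Discussion:} For a constant cost $C_I>0$, Theorems~\ref{thm:poisson} and~\ref{thm:gauss} are Theorems~16 and~20 of \cite{XZZ}, with the same constants $d_1$, $d_2$, $\wt l$ and $d_B$. The inequality $\cL H>0$ has a direct meaning. A DM who is going to choose $B$ in any case should do so at once, since owning it gives her both its utility and a signal at least as good as the one she is paying for.

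\section{Conclusions and future research directions}\label{sec:concl}

The three threshold theorems of \cite{XZZ} follow from two elementary facts. A lowest solution above the payoff touches it on both sides of the current belief, and the gap between the two functions can peak only at the indifference point. The second signal enters only through the function $H$.

Propositions~\ref{prop:touch} and~\ref{prop:reg} apply to any payoff satisfying Assumption~\ref{ass}, so they may be of use for models with more products or more exchange stages driven by the same binary unknown. Time-dependent fees, or several unknown values, lead to a state of higher dimension, where the present argument does not apply.

\begin{thebibliography}{99}

\bibitem{AC} V.~F. Araman and R. Caldentey. Diffusion approximations for a class of sequential testing problems. arXiv:2102.07030, 2021.

\bibitem{BL} M. Beibel and H.~R. Lerche. Optimal stopping of regular diffusions under random discounting. \emph{Theory of Probability and Its Applications}, 45(4):547--557, 2001.

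\bibitem{CZ} S. Campbell and Y. Zhang. A Bayesian sequential soft classification problem for a Brownian motion's drift. arXiv:2501.11314, 2025.

\bibitem{CI} S. Christensen and A. Irle. A harmonic function technique for the optimal stopping of diffusions. \emph{Stochastics}, 83:347--363, 2011.

\bibitem{CM} F. Crocce and E. Mordecki. An algorithm to solve optimal stopping problems for one-dimensional diffusions. arXiv:1909.10257, 2019.

\bibitem{DK} S. Dayanik and I. Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Processes and their Applications}, 107(2):173--212, 2003.

\bibitem{DMV} J.-P. D\'ecamps, T. Mariotti and S. Villeneuve. Irreversible investment in alternative projects. \emph{Economic Theory}, 28(2):425--448, 2006.

\bibitem{HS} K. Helmes and R.~H. Stockbridge. Construction of the value function and optimal rules in optimal stopping of one-dimensional diffusions. \emph{Advances in Applied Probability}, 42(1):158--182, 2010.

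\bibitem{PS} G. Peskir and A. Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.

\bibitem{XZZ} R. Xu, T. Zariphopoulou and L. Zhang. Decision making under costly sequential information acquisition: the paradigm of reversible and irreversible decisions. arXiv:2401.00569, version dated December 31, 2025.

\end{thebibliography}

\end{document}
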